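# Optimal almost sure rates for frequency polygon estimators of the density mode under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the mode $\theta$ of a density on $\mathbb R^d$ from identically distributed observations with bounded bivariate densities and strong mixing coefficients $O(n^{-\rho})$. Suppose that the density falls from its peak like $|x-\theta|^\gamma$ and stays away from its maximum elsewhere. For all $\rho,\gamma>0$ we show that the optimal almost sure rate over this class, which includes nonstationary sequences, is $(\log\log n/n)^{1/D}$, where
$$D=\max\{d+2\gamma,\ 2\gamma+2\sigma/\rho,\ (\gamma+\sigma)(1+1/\rho)\},\qquad \sigma=\min(\gamma,d).$$
When $\rho=1$ and $\gamma>d$, the numerator gains a factor $\log n$. The rate of the independent case therefore persists if and only if $\rho\ge2\min(1,\gamma/d)$. A multiscale median frequency polygon attains the optimal rate without knowledge of $\rho$ or $\gamma$, given a bound on the ratio of the two constants describing the peak. On the line, the ordinary frequency polygon with a suitable bin width attains it when $\gamma>1$ and $\rho>1$, and when $\gamma=1$ and $\rho>2$. No moment condition is used.

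*Keywords:* Frequency polygon; Mode estimate; Strong mixing; Almost sure rate; Minimax lower bound.

## 1. Introduction

Since (Parzen, 1962), the usual way to locate the mode of a density has been to maximize a density estimate. The search may be restricted to the observations, as in (Devroye, 1979) and (Abraham et al., 2003). For independent data the theory is well developed. (Mokkadem and Pelletier, 2003) prove laws of the iterated logarithm for smooth densities, and (Herrmann and Ziegler, 2004) give rates without smoothness. For a peak of order $\gamma$ in $\mathbb R^d$, (Arias-Castro et al., 2022) show that the minimax rate in probability is $n^{-1/(d+2\gamma)}$, extending (Donoho and Liu, 1991). They attain it adaptively by refining a histogram.

The frequency polygon of (Scott, 1985) was studied under mixing by (Carbon et al., 1997) and (Yang, 2015), and applied to the mode by (Younso, 2023). Let $X_1,X_2,\dots$ be real variables with common density $f$ and mode $\theta$. Given a bin width $b_n$, let $f_{n,j}$ be the number of $X_1,\dots,X_n$ in $[(j-1)b_n,jb_n)$, divided by $nb_n$. For $(j-\frac12)b_n\le x<(j+\frac12)b_n$, put
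$$f_n(x)=\Big(\frac12+j-\frac x{b_n}\Big)f_{n,j}+\Big(\frac12-j+\frac x{b_n}\Big)f_{n,j+1}.\tag{1.1}$$
The indirect and direct estimators of the mode are
$$\theta_n\in\arg\max_{\mathbb R}f_n,\qquad \hat\theta_n\in\arg\max_{\{X_1,\dots,X_n\}}f_n.\tag{1.2}$$

Theorem 4.3 of (Younso, 2023) concerns a Lipschitz density with peak index $\beta$, meaning that $\operatorname{diam}\{f>f(\theta)-\epsilon\}\le L\epsilon^\beta$ for small $\epsilon$. It assumes bounded bivariate densities, a moment $\mathbb E|X_1|^{2/T}<\infty$, mixing coefficients $O(n^{-\rho})$ with $\rho>2$, and, for some $\xi>0$,
$$n^{T+1}b_n^{-2}(nb_n/\log n)^{-(\rho-1)/2}\log n\,(\log\log n)^{1+\xi}\to0.\tag{1.3}$$
Its conclusion is
$$|\hat\theta_n-\theta|=O\Big(\max\{b_n,(\log n/(nb_n))^{1/2}\}^\beta\Big)\quad a.s.\tag{1.4}$$
The best rate in (1.4) is $(\log n/n)^{\beta/3}$, and for it (1.3) requires $\rho>6+3T$. Later work treats negatively dependent samples; see (Wang et al., 2025) for the frequency polygon and (Ba et al., 2026) for kernel estimators. We know of no earlier determination of the optimal rate for the density mode under polynomial strong mixing.

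We improve (1.4) in three steps, keeping the assumption of bounded bivariate densities throughout.

1. For the estimators (1.2) we remove the moment condition, weaken (1.3), and sharpen the rate (Theorem 4.1). The rate $(\log n/n)^{\beta/3}$ then holds for every $\rho>2$. For a normal density and $\rho\ge2$ we obtain $(\log\log n/n)^{1/5}$, where (1.4) gives $(\log n/n)^{1/6}$.
2. For peaks of exact order $\gamma$, we give an estimator that has the rate stated in the abstract for every $d$, $\gamma$ and $\rho$, including nonsummable mixing coefficients (Theorem 4.2).
3. We prove that no estimator has a better rate over this class, logarithmic factors included (Theorem 4.3).

Several tools are borrowed. The coarse-to-fine search is that of (Arias-Castro et al., 2022). Medians of block means go back to (Nemirovsky and Yudin, 1983), and are studied under strong mixing by (Lovas and Tukora, 2026). Lemma 3.3 is a version, for many sets at once, of the Fuk–Nagaev inequality in (Rio, 2017, Chapter 6). It combines martingale blocking, as in (Dedecker and Merlevède, 2007), with a dimension-free covariance bound in the spirit of (Dehling and Philipp, 1982). Chains that hold their state for a long time are classical counterexamples under mixing (Doukhan et al., 1994), and iterated logarithms in lower bounds go back to (Farrell, 1964).

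## 2. Notations and assumptions

Let $\{X_i:i\ge1\}$ be identically distributed in $\mathbb R^d$, with law $\mu$ and density $f$. Stationarity is not assumed. We write $|\cdot|$ for the maximum norm, $\mu_n$ for the empirical measure, and
$$\alpha(n)=\sup_{k\ge1}\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(X_i,i\le k),\ F\in\sigma(X_i,i\ge k+n)\big\}.$$
For a set $\Gamma$ of consecutive integers, put $S_\Gamma(B)=\sum_{i\in\Gamma}(\mathbf 1_B(X_i)-\mu(B))$, and let $S_n=S_{\{1,\dots,n\}}$. All constants in the following assumptions are positive.

**H1.** $\alpha(n)\le Mn^{-\rho}$ for all $n\ge1$.

**H2.** For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $M$.

**H3.** $f(\theta)-f(x)\ge\min\{\epsilon_0,(|x-\theta|/L)^\gamma\}$ for all $x$.

**H4.** $f(\theta)-f(x)\le(|x-\theta|/l)^{\gamma'}$ whenever $|x-\theta|\le\epsilon_0$.

A density with peak index $\beta$ satisfies H3 with $\gamma=1/\beta$, and a Lipschitz density satisfies H4 with $\gamma'=1$. Since $f$ is bounded, H2 is equivalent to the condition on joint densities in (Younso, 2023). So the hypotheses of that paper imply H1–H4.

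Together, H3 and H4 force $\gamma'\le\gamma$, and they bound $f(\theta)$ above and below. If $\gamma'=\gamma$, we say that the peak has *exact order* $\gamma$; in that case $l\le L$. We denote by $\mathcal P$ the class of sequences satisfying H1–H4 with $\gamma'=\gamma$ and given constants. The letter $C$ denotes a constant that may change from line to line. It depends only on the constants in the assumptions and on the fixed parameters of the statement being proved.

Let $\sigma=\min(\gamma,d)$ and
$$D=\max\Big\{d+2\gamma,\ 2\gamma+\frac{2\sigma}\rho,\ (\gamma+\sigma)\Big(1+\frac1\rho\Big)\Big\}.\tag{2.1}$$
The third entry exceeds the second by $(\gamma-\sigma)(1/\rho-1)$. We call the case $\rho=1$, $\gamma>d$ *critical*. Put $\lambda_n=\log n$ in the critical case and $\lambda_n=1$ otherwise, and let
$$r_n=(\lambda_n\log\log n/n)^{1/D}.$$
For $\rho>1$ we also use
$$s=\max(1,2/\rho),\qquad a_\rho=\frac{\max(\rho-1,\rho/2)}{\rho+1}.$$
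These satisfy
$$(2-s)a_\rho=\frac{\rho-1}{\rho+1},\qquad sa_\rho<1,\qquad a_\rho<\frac\rho{\rho+1}.\tag{2.2}$$

We now define the multiscale estimator for large $n$. It depends on a margin $R\ge1$ and an odd integer $K$. Let $\nu=\lfloor\log_2n\rfloor$, $N=2^\nu$ and $m=\lfloor N/K\rfloor$. Let $\Gamma_1,\dots,\Gamma_K$ be the first $K$ consecutive blocks of $m$ indices. For a half-open dyadic cube $I$ of generation $k$, that is, of side $2^{-k}$, put
$$g_n(I)=\operatorname*{median}_{1\le j\le K}\ \frac{2^{kd}}m\sum_{i\in\Gamma_j}\mathbf 1_I(X_i).$$
Placed at the centers of the cubes, these heights are the vertices of a *median frequency polygon*. We follow its highest vertex through the generations, breaking ties by a fixed rule.

- For $k_0=\lceil\log\log N\rceil$, let $x_{k_0}$ be the center of a cube maximizing $g_n$ over generation $k_0$.
- For $k_0<k\le\nu$, let $x_k$ be the center of a cube maximizing $g_n$ among the cubes of generation $k$ whose centers lie within $R2^{-k}$ of $x_{k-1}$.

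The estimator is $\tilde\theta_n=x_\nu$. Its direct version $\check\theta_n$ is an observation among $X_1,\dots,X_n$ nearest to $\tilde\theta_n$.

## 3. Preliminaries

The four lemmas below assume H1–H4 and are proved in Section 5.

**Lemma 3.1.** *(a) Let $\mathcal G=\sigma(X_i,i\le k)$, and let $Y,Y_1,\dots,Y_J$ be bounded and $\sigma(X_i,i\ge k+q)$-measurable, with $\sum_j|Y_j|\le H$. Then*
$$\mathbb E|\mathbb E(Y|\mathcal G)-\mathbb EY|\le\min\{4\alpha(q)\|Y\|_\infty,\ 6\alpha(q)^{1/2}\|Y\|_2\},$$
$$\mathbb E\max_j|\mathbb E(Y_j|\mathcal G)-\mathbb EY_j|\le4H\alpha(q).$$

*(b) If $|\Gamma|=q$ and $B$ has Lebesgue measure $v\le1$, then*
$$\operatorname{var}S_\Gamma(B)\le Cq\,w(q),\qquad w(q)=v+\sum_{j=1}^q\min(v^2,j^{-\rho}).$$
*If $\rho>1$, then $w(q)\le Cv^{2-s}$, and $\operatorname{var}S_\Gamma(B)\le Cq\,\mu(B)^{1-1/\rho}$ for every Borel set $B$.*

The exponent $D$ enters through the next bound.

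**Lemma 3.2.** *Fix $c>0$ and let $\delta=\min(1/2,\rho/4)$. Let $I$ be a cube of side $b\le1$, let $|\Gamma|=m\ge3$, and suppose that $u=mb^D/\lambda_m\ge1$. Then*
$$\mathbb P\big(|S_\Gamma(I)|>cmb^{d+\gamma}\big)\le Cu^{-\delta}.$$

In the following inequality, the mixing term does not grow with the number of sets. This is what allows us to weaken (1.3).

**Lemma 3.3.** *Let $1\le q\le N$ be integers, let $B_1,\dots,B_J$ be disjoint Borel sets, and let $t_1,\dots,t_J\ge1$. Suppose that $\operatorname{var}S_\Gamma(B_j)\le qw_j$ whenever $|\Gamma|=q$. Then, with probability at least $1-4\sum_je^{-t_j}-24N\alpha(q)/q$,*
$$\max_{n\le N}|S_n(B_j)|\le C\big(\sqrt{Nw_jt_j}+qt_j\big)\quad\text{for all }j.$$

**Lemma 3.4.** *Let $d=1$, $\rho>1$ and $0<a<a_\rho$. Almost surely, for all large $n$, the following hold simultaneously for all intervals $I$ of length $b\in[n^{-a},1]$.*

*(a) If $I\subset[\theta-r,\theta+r]$ with $r\le3$, then*
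$$\frac{|\mu_n(I)-\mu(I)|}b\le C\Big(\frac{\log\log n+\log(2+r/b)}{nb^s}\Big)^{1/2}.$$

*(b) $\mu_n(I)/b\le\mu(I)/b+o(1)$, where $o(1)$ does not depend on $I$.*

## 4. Main results

We begin with the ordinary frequency polygon.

**Theorem 4.1.** *Let $d=1$, and suppose that H1–H4 hold with $\rho>1$. Let $b_n\to0$, with $b_n\ge n^{-a}$ for some $a<a_\rho$ and all large $n$. Then*
$$|\theta_n-\theta|+|\hat\theta_n-\theta|=O\big(\psi_n^{1/\gamma}\big)\quad a.s.,$$
*where*
$$\psi_n=b_n^{\gamma'}+\Big(\frac{\ell_n}{nb_n^s}\Big)^{1/2},\qquad \ell_n=\log\log n+\log\Big(2+\frac1{nb_n^{s+2\gamma}}\Big).$$
*The bin widths may depend on the data, provided that they satisfy these conditions almost surely.*

**Corollary 4.1.** *Let $d=1$ and suppose that H1 and H2 hold.*

*(a) If $f$ is Lipschitz with peak index $\beta$, $\rho>2$ and $b_n=(\log n/n)^{1/3}$, then both estimators (1.2) have error $O((\log n/n)^{\beta/3})$ a.s.*

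*(b) Let the peak have exact order $\gamma$. Suppose that either $\gamma>1$ and $\rho>1$, or $\gamma=1$ and $\rho>2$. With $b_n=r_n$, both estimators (1.2) have error*
$$O(r_n)=O\big((\log\log n/n)^{1/(2\gamma+\max(1,2/\rho))}\big)\quad a.s.$$

**Remark.** Theorem 4.1 contains (1.4). Indeed, (1.3) implies $b_n\ge n^{-(\rho-3)/(\rho+3)}$ for large $n$, and $(\rho-3)/(\rho+3)<a_\rho$. Moreover $s=1$ for $\rho>2$, and $\ell_n=O(\log n)$.

The multiscale estimator covers all mixing rates, peak orders and dimensions.

**Theorem 4.2.** *Let $d\ge1$ and $\rho,\gamma>0$. Suppose that H1–H4 hold with $\gamma'=\gamma$, and fix $R\ge6L/l$.*

*(a) With $K=2\lceil\log\log N\rceil+1$,*
$$\limsup_{n\to\infty}r_n^{-1}\big(|\tilde\theta_n-\theta|+|\check\theta_n-\theta|\big)\le C\quad a.s.$$

*(b) With $K=1$,*
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\mathbb P\big(|\tilde\theta_n-\theta|+|\check\theta_n-\theta|>t(\lambda_n/n)^{1/D}\big)=0.$$

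Both rates are optimal.

**Theorem 4.3.** *Let $d\ge1$ and $\rho,\gamma>0$. If $M,L$ are large enough and $l,\epsilon_0$ are small enough, there is $c>0$ with the following properties.*

*(a) For every sequence of estimators $\xi_n=\xi_n(X_1,\dots,X_n)$, some member of $\mathcal P$ satisfies*
$$\limsup_{n\to\infty}r_n^{-1}|\xi_n-\theta|\ge c\quad a.s.$$

*(b) For all large $n$ and every estimator $\xi_n$, some strictly stationary member of $\mathcal P$ satisfies*
$$\mathbb P\big(|\xi_n-\theta|\ge c(\lambda_n/n)^{1/D}\big)\ge c.$$

*The densities can be taken compactly supported, and Lipschitz if $\gamma\ge1$. If $D=d+2\gamma$, the sequences can be taken independent.*

**Remark.** By (2.1), $D=d+2\gamma$ if and only if $\rho\ge2\min(1,\gamma/d)$. In particular, under the distributional assumptions of (Younso, 2023) with $\beta=1$, no estimator can guarantee the exponent $1/3$ when $\rho<2$.

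When $D>d+2\gamma$, the sequence constructed for part (a) is identically distributed but not stationary. For stationary sequences in that range, Theorems 4.2(b) and 4.3(b) give the exact minimax rate in probability. We do not settle whether the almost sure rate still needs the factor $\log\log n$ there.

### 4.1. Examples

The table gives the optimal exponent $1/D$ on the line. The normal row carries the extra factor $\lambda_n=\log n$ at $\rho=1$.

| Peak | $0<\rho<1$ | $1\le\rho<2$ | $\rho\ge2$ |
|---|---|---|---|
| Cusp, $\gamma=1/2$ | $\rho/(\rho+1)$ | $1/2$ | $1/2$ |
| Laplace, $\gamma=1$ | $\rho/(2\rho+2)$ | $\rho/(2\rho+2)$ | $1/3$ |
| Normal, $\gamma=2$ | $\rho/(3\rho+3)$ | $\rho/(4\rho+2)$ | $1/5$ |

For a quadratic peak in dimension $d\ge2$, the threshold is $\rho=4/d$. From dimension four on, the rate of the independent case thus survives some nonsummable mixing rates.

## 5. Proofs

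**Proof of Lemma 3.1.** (a) For bounded $\mathcal G$-measurable $Z$,
$$|\operatorname{cov}(Y,Z)|\le\|Z\|_\infty\min\{4\alpha(q)\|Y\|_\infty,\ 6\alpha(q)^{1/2}\|Y\|_2\};$$
see (Hall and Heyde, 1980, Theorem A.5 and Corollary A.1). Taking for $Z$ the sign of $\mathbb E(Y|\mathcal G)-\mathbb EY$ gives the first bound.

Let $\varepsilon_j$ be independent random signs. By Jensen's inequality, $\max_j|y_j|\le\mathbb E_\varepsilon|\sum_j\varepsilon_jy_j|$ for real numbers $y_j$. Apply the first bound to $\sum_j\varepsilon_jY_j$ and average over the signs to get the second.

(b) For $i\ne j$, the covariance of $\mathbf 1_B(X_i)$ and $\mathbf 1_B(X_j)$ is bounded in absolute value by each of $Cv^2$, $\mu(B)$ and $M|i-j|^{-\rho}$. Sum these bounds. For $\rho>1$, use $\sum_{j\ge1}\min(y,j^{-\rho})\le Cy^{1-1/\rho}$ for $0\le y\le1$. □

**Proof of Lemma 3.2.** Put $v=b^d$ and $x=cmb^{d+\gamma}$. Cut $\Gamma$ into consecutive blocks of length $q$, the last possibly shorter. Let $U_k$ be the contribution of block $k$ to $S_\Gamma(I)$. Let $\mathcal G_k$ be generated by the observations up to the end of that block, with $\mathcal G_0$ and $\mathcal G_{-1}$ trivial.

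The variables $U_k-\mathbb E(U_k|\mathcal G_{k-2})$ are martingale differences along each parity of $k$. Apply Chebyshev's inequality to the two martingales, and Markov's inequality to $\sum_k|\mathbb E(U_k|\mathcal G_{k-2})|$. Lemma 3.1 gives
$$\mathbb P(|S_\Gamma(I)|>x)\le\frac{Cmw(q)}{x^2}+\frac{Cm}x\min\Big\{q^{-\rho},\ \Big(\frac{w(q)}q\Big)^{1/2}q^{-\rho/2}\Big\}.\tag{5.1}$$
If $q\ge m$, the first term alone is a bound, so (5.1) holds for all $q\ge1$.

*Case $\gamma\le d$.* Here $D-2\gamma=\max(d,2\gamma/\rho)$. Take $q=\lceil u^{1/2}b^{2\gamma-D}\rceil$. Then $q\ge1/v$, so $w(q)\le2qv^2$. The right side of (5.1) is at most
$$\frac{Cq}{mb^{2\gamma}}+Cb^{-\gamma}q^{-\rho/2}\le Cu^{-1/2}+Cu^{-\rho/4}.$$

*Case $\gamma>d$, $\rho\ge1$.* Here $D=2\gamma+d\max(1,2/\rho)$, and $w(m)\le C\lambda_mb^{2d+2\gamma-D}$. Chebyshev's inequality gives the bound $C/u$.

*Case $\gamma>d$, $\rho<1$.* Here $D=(\gamma+d)(1+1/\rho)$, so $mb^{d+\gamma}\ge1$. Take $q=\lceil mb^{d+\gamma}\rceil$. Since $w(q)\le Cq^{1-\rho}$, both terms of (5.1) are at most $Cmq^{-1-\rho}\le Cu^{-\rho}$. □

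**Proof of Lemma 3.3.** Use the $\lfloor N/q\rfloor$ complete blocks of length $q$ in $\{1,\dots,N\}$. Define $U_k(j)$ and $\mathcal G_k$ as in the previous proof, with $B_j$ in place of $I$. Because the sets are disjoint, $\sum_j|U_k(j)|\le2q$ and $\sum_jU_k(j)^2\le4q^2$. Put
$$R_1=\sum_k\max_j|\mathbb E(U_k(j)|\mathcal G_{k-2})|,\qquad R_2=\sum_k\max_j|\mathbb E(U_k(j)^2|\mathcal G_{k-2})-\mathbb EU_k(j)^2|.$$
By Lemma 3.1(a), $\mathbb ER_1\le8N\alpha(q)$ and $\mathbb ER_2\le16Nq\alpha(q)$. Hence $R_1\le q$ and $R_2\le q^2$ outside an event of probability at most $24N\alpha(q)/q$.

Fix $j$ and a parity. The martingale with increments $U_k(j)-\mathbb E(U_k(j)|\mathcal G_{k-2})$ has increments bounded by $2q$. On $\{R_2\le q^2\}$, its predictable quadratic variation is at most $V=Nw_j+q^2$. By (Freedman, 1975, Theorem 1.6), the probability that its absolute value reaches $x$ while that variation is at most $V$ is no more than
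$$2\exp\{-x^2/(2V+4qx)\}.$$
This is at most $2e^{-t_j}$ for $x=C(\sqrt{Nw_jt_j}+qt_j)$. Sum over $j$ and the two parities. Finally, $S_n(B_j)$ differs from the sum of the two martingales by at most $R_1+q$. □

**Proof of Lemma 3.4.** Choose $a'\in(a,a_\rho)$ and put $\tau=(1-(2-s)a')/2$. By (2.2),
$$\tau(1+\rho)>1,\qquad \tau+a'<1,\qquad a'(1+1/\rho)<1.$$
In this proof let $N=2^\nu$, $N/2<n\le N$ and $q=\lceil N^\tau\rceil$. Then $N\alpha(q)/q\le CN^{-\eta}$ for some $\eta>0$.

(a) For each $0\le k\le\nu$, apply Lemma 3.3 to the intervals
$$\Delta_{k,i}=\theta+[i2^{-k},(i+1)2^{-k}),\qquad |i|\le4\cdot2^k,$$
with $w=C2^{-k(2-s)}$ and $t_{k,i}=3\log\nu+2\log(2+|i|)$. The total failure probability is $O(\nu^{-2}+\nu N^{-\eta})$, which is summable in $\nu$. Almost surely, for all large $\nu$ and all these $k,i$,
$$\max_{n\le N}|S_n(\Delta_{k,i})|\le C\big(\sqrt{N2^{-k(2-s)}t_{k,i}}+\nu N^\tau\big).\tag{5.2}$$

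Let $k_1$ be the least integer with $2^{-k_1}\le b$. The interval $I$ is the disjoint union of at most two intervals $\Delta_{k,i}$ of each level $k_1\le k\le\nu$ and a remainder covered by two intervals of level $\nu$. The remainder contributes at most the bound (5.2) for those two intervals, plus a constant.

All intervals used satisfy $|i|\le r2^k+1$. Therefore $t_{k,i}\le C(\ell+k-k_1)$, where $\ell=\log\nu+\log(2+r/b)$. Summing (5.2) over the levels gives
$$|S_n(I)|\le C\big(\sqrt{Nb^{2-s}\ell}+\nu^2N^\tau\big).$$
The last term is negligible, because $Nb^{2-s}\ge N^{1-(2-s)a}$ and $a<a'$. Divide by $nb$.

(b) Partition $\mathbb R$ into $J=\lceil N^{a'}\rceil$ intervals of probability $1/J$. Apply Lemma 3.3 with $w=CJ^{-(1-1/\rho)}$ and $t=2\log N$. The failure probabilities are summable in $\nu$, and the resulting bound is
$$C\big(\sqrt{NJ^{-(1-1/\rho)}\log N}+N^\tau\log N\big)=o(N/J).$$
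So every cell has empirical measure at most $(1+o(1))/J$. Covering $I$ by cells gives $\mu_n(I)\le(1+o(1))(\mu(I)+2/J)$. Since $\mu(I)\le f(\theta)b$ and $1/J=o(n^{-a})$, the claim follows. □

**Proof of Theorem 4.1.** Work on the event of Lemma 3.4, with $n$ large and $b=b_n$. The value $f_n(x)$ is a convex combination of the heights $\mu_n(I)/b$ of two bins contained in $[x-2b,x+2b]$.

By H4 and Lemma 3.4(a), every bin contained in $[\theta-3b,\theta+3b]$ has height at least $f(\theta)-\eta_n$, where
$$\eta_n=C\big\{b^{\gamma'}+(\log\log n/(nb^s))^{1/2}\big\}.$$
Since $as<1$, we have $\eta_n\to0$. Thus the bin containing $\theta$ holds an observation $X_i$, and $f_n(X_i)\ge f(\theta)-\eta_n$.

Let $x$ be either $\theta_n$ or $\hat\theta_n$, and put $r=|x-\theta|$. Then $f_n(x)\ge f(\theta)-\eta_n$. On the other hand, H3 and Lemma 3.4(b) give
$$f_n(x)\le f(\theta)-\min\{\epsilon_0,((r-2b)_+/L)^\gamma\}+o(1).$$
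Hence $r\to0$.

If $r\le4b$, then $r^\gamma\le Cb^{\gamma'}$ and we are done. Otherwise, all points of the two bins that determine $f_n(x)$ lie at distance between $r/2$ and $2r$ from $\theta$. Now H3 and Lemma 3.4(a) give
$$r^\gamma\le C\eta_n+C\Big(\frac{\log(2+r/b)}{nb^s}\Big)^{1/2}.\tag{5.3}$$
If the first term on the right is the larger, we are done again. If not, put $y=r/b$ and $z=1/(nb^{s+2\gamma})$. Then $y^{2\gamma}\le Cz\log(2+y)$ with $y>4$, so $y^\gamma\le Cz$. It follows that $\log(2+y)\le C\log(2+z)$. Inserting this in (5.3) yields $r^\gamma\le C\psi_n$. □

**Proof of Corollary 4.1.** For (a), take $\gamma'=1$, $\gamma=1/\beta$ and $a=1/3<a_\rho$.

For (b), $D=2\gamma+s$. We may take $a=1/D$, since $1/D<a_\rho$ is equivalent to $\gamma>1$ when $1<\rho<2$, and to $\rho>1+1/\gamma$ when $\rho\ge2$. Finally, $nb_n^D=\log\log n$, so $\ell_n=O(\log\log n)$ and $\psi_n=O(b_n^\gamma)$. □

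**Proof of Theorem 4.2.** Put $\Lambda=L/l\ge1$ and $c=(2^\gamma-1)l^{-\gamma}/3$. Fix $u\ge1$, and let $k_*$ be the largest $k$ with $m2^{-kD}\ge u\lambda_m$. For large $n$ we have $k_0<k_*\le\nu$, and
$$2^{-k_*}\le2(u\lambda_m/m)^{1/D}.\tag{5.4}$$
Call a cube of generation $k$ *relevant* if $k=k_0$, or if $k_0<k\le k_*$ and its center is within $2R2^{-k}$ of $\theta$. Call the block $\Gamma_j$ *good* if
$$|S_{\Gamma_j}(I)|\le cm2^{-k(d+\gamma)}$$
for every relevant cube $I$, where $k$ is the generation of $I$.

*Step 1: the probability of a bad block.* Attach independent random signs $\varepsilon_I$ to the cubes of generation $k_0$. The function $\sum_I\varepsilon_I\mathbf 1_I$ is bounded by one, so
$$\sum_I\operatorname{var}S_{\Gamma_j}(I)=\mathbb E_\varepsilon\operatorname{var}\Big(\sum_I\varepsilon_IS_{\Gamma_j}(I)\Big)\le Cm\Big(1+\sum_{i=1}^m\alpha(i)\Big)\le Cm^{2-\min(\rho,1)/2}.$$
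Since $2^{k_0}\le2\log N$, Chebyshev's inequality shows that generation $k_0$ causes a failure with probability $o(1)$.

Each later generation has at most $(4R+1)^d$ relevant cubes. By Lemma 3.2, uniformly in $j$ and over $\mathcal P$,
$$\mathbb P(\Gamma_j\text{ is bad})\le o(1)+C\sum_{k\le k_*}\big(u2^{(k_*-k)D}\big)^{-\delta}\le o(1)+Cu^{-\delta}.\tag{5.5}$$

*Step 2: the search when most blocks are good.* Suppose that more than half of the blocks are good. Then $|g_n(I)-2^{kd}\mu(I)|\le c2^{-k\gamma}$ for every relevant cube. We show by induction that
$$|x_k-\theta|\le(2\Lambda+\tfrac12)2^{-k},\qquad k_0\le k\le k_*.\tag{5.6}$$

Write $b=2^{-k}$. At step $k$, the cube containing $\theta$ is a candidate, and every candidate is relevant. This is clear for $k=k_0$. For $k>k_0$ it follows from $|x_{k-1}-\theta|\le(4\Lambda+1)b$ and $R\ge6\Lambda\ge4\Lambda+\frac32$.

By H4, the cube containing $\theta$ has
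$$g_n\ge f(\theta)-(b/l)^\gamma-cb^\gamma.$$
A candidate whose center is farther than $(2\Lambda+\frac12)b$ from $\theta$ lies at distance at least $2\Lambda b$ from $\theta$. By H3, for large $n$ it has
$$g_n\le f(\theta)-(2b/l)^\gamma+cb^\gamma.$$
The second bound is strictly smaller than the first, which proves (5.6).

The steps after $k_*$ move the center by at most $R2^{-k_*}$ in total. Hence $|\tilde\theta_n-\theta|\le2R2^{-k_*}$. The cube of generation $k_*$ containing $\theta$ has $g_n>0$, so it holds an observation. Therefore $|\check\theta_n-\theta|\le(4R+1)2^{-k_*}$. Together with (5.4) and (5.5), this proves (b).

*Step 3: most blocks are good eventually.* Choose $u$ so that (5.5) is at most $p=(2e)^{-4}$ for large $n$. Blocks of the same parity are separated by at least $m$ indices. By induction, any $i$ given blocks of one parity are all bad with probability at most $p^i+2\alpha(m)$.

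If more than half of the blocks are bad, then at least $K/4$ blocks of one parity are bad. This has probability at most
$$2^K\big(p^{K/4}+2\alpha(m)\big)\le(\log N)^{-2}+C(\log N)^2(K/N)^\rho.$$
The bound is summable over $N=2^\nu$, and the event depends on $n$ only through $N$. The Borel–Cantelli lemma, Step 2 and (5.4) give (a). □

**Proof of Theorem 4.3.** We build densities whose mode is determined by an infinite sequence of bits. When $D>d+2\gamma$, the mass that reveals the $k$-th bit is delivered in rare, long runs of observations.

*Step 1: the densities.* For a cube $W=z+[0,h]^d$, put
$$\varphi_W(x)=\min\{1,5\operatorname{dist}(x,W^c)/h\}.$$
Then $\int\varphi_W=c_0h^d$, where $c_0\in(0,1)$ depends only on $d$. Fix $A\ge5$ with $A^\sigma\ge8\cdot3^d/c_0$, and let $h_j=A^{-j}$. The two *children* of $W$ are
$$z+[h/5,\,h/5+h/A]^d\quad\text{and}\quad z+[3h/5,\,3h/5+h/A]^d.$$
They are at distance at least $h/5$ from each other and from $W^c$. In particular, $\varphi_W=1$ on both.

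Starting from $Q_0=[0,1]^d$, a sequence $\omega\in\{0,1\}^{\mathbb N}$ selects successive children $Q_1\supset Q_2\supset\cdots$, which shrink to a point $\theta_\omega$. With $g(x)=(1-\operatorname{dist}(x,Q_0))_+$, define
$$f_\omega=c_1g+\sum_{j\ge1}h_j^\gamma\varphi_{Q_j}.$$
The normalizing constant $c_1\in[3^{-d}/2,1]$ does not depend on $\omega$.

For $x\in Q_j\setminus Q_{j+1}$,
$$h_{j+1}^\gamma\le f_\omega(\theta_\omega)-f_\omega(x)\le2h_j^\gamma,\qquad h_{j+1}/5\le|x-\theta_\omega|\le h_j.$$
Outside $Q_0$, the difference is at least $h_1^\gamma$ and the distance is at least $1/5$. Thus H3 and H4 hold with $\gamma'=\gamma$, uniformly in $\omega$. If $\gamma\ge1$, the summands have uniformly bounded gradients with essentially disjoint supports, so $f_\omega$ is Lipschitz.

Put $J_k=\lceil(\gamma-d)k\rceil$ in the critical case and $J_k=1$ otherwise. For a small constant $c_2>0$, let $n_0=0$ and
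$$n_k=\lceil c_2J_kh_k^{-D}\log(k+1)\rceil.$$
Then $r_{n_k}\asymp h_k$.

For laws $P\ll P'$, write $\mathcal H(P,P')=\int(dP/dP')^2dP'=1+\chi^2(P,P')$. This quantity is multiplicative over products and does not increase under a common Markov kernel. By the Cauchy–Schwarz inequality,
$$P(E)^2\le\mathcal H(P,P')P'(E)\quad\text{for every event }E.\tag{5.7}$$
We shall construct laws $P_\omega\in\mathcal P$ with marginal density $f_\omega$ and the following property. If $\omega'$ is obtained by flipping the $k$-th bit of $\omega$, then the laws of the first $n_k$ observations satisfy
$$\log\mathcal H\big(P_\omega^{n_k},P_{\omega'}^{n_k}\big)\le C\big(1+c_2\log(k+1)\big),\tag{5.8}$$
with $C$ independent of $c_2$.

If $D=d+2\gamma$, take independent observations. The difference $f_\omega-f_{\omega'}$ is bounded by $2h_k^\gamma$. It is supported in two cubes of side $h_k$, on which $f_{\omega'}\ge c_1$. So $\chi^2(f_\omega,f_{\omega'})\le Ch_k^D$, and (5.8) follows. In Steps 2–4 we assume $D>d+2\gamma$.

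*Step 2: the mechanism of stage $k$.* Write $J=J_k$, and choose exponents $t_1,\dots,t_J\in[2\sigma,\gamma+\sigma]$ as follows. In the critical case, $t_i=2d+(i-1)/k$. Otherwise, $t_1=2\sigma$ if $\rho\ge1$, and $t_1=\gamma+\sigma$ if $\rho<1$. With $e_i=2\gamma+2\sigma-t_i$, in every case
$$e_i\ge2\sigma,\qquad e_i+t_i/\rho=D,\qquad \sum_ih_j^{t_i}\le2h_j^{2\sigma}\quad(j\ge k).\tag{5.9}$$

For $j\ge k$, let $\mathcal W_j$ be the set of the $2^{j-k+1}$ descendants of $Q_{k-1}$ of side $h_j$. Put
$$q_j=2^{k-j}h_j^{d-\sigma}\le1,\qquad y_j=c_02^{j-k}h_j^{\gamma+\sigma}.$$
For $W\in\mathcal W_j$, let $\bar\varphi_W=\varphi_W/(c_0h_j^d)$. This is a density, and $y_jq_j\bar\varphi_W=h_j^\gamma\varphi_W$.

A *label* is either a cube in $\bigcup_{j\ge k}\mathcal W_j$ or the symbol $\varnothing$. Define laws $p_1,\dots,p_J$ on the labels recursively by
$$p_i(W)=h_j^{t_i}+\frac{y_j}{Jz_i}\mathbf 1\{W=Q_j\}\quad(W\in\mathcal W_j),\qquad p_i(\varnothing)=1-\pi_i,$$
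where $\pi_i=\sum_Wp_i(W)$ and $z_i=\prod_{i'<i}(1-\pi_{i'})$. As long as $z_i\ge1/2$,
$$\pi_i\le4\sum_{j\ge k}2^{j-k}h_j^{t_i}\le8h_k^{t_i}.$$
Since $8\sum_ih_k^{t_i}\le16A^{-2\sigma}\le1/4$, induction shows that $z_i\ge1/2$ for all $i$ and that $\sum_i\pi_i\le1/4$. The numbers $\pi_i$ and $z_i$ do not depend on $\omega$.

Let $Z^1,\dots,Z^J$ be independent stationary Markov chains on the labels. At each step, $Z^i$ is redrawn from $p_i$ with probability $\eta_i=h_k^{t_i/\rho}$, and otherwise keeps its value. Let $Z_n$ be the first of $Z_n^1,\dots,Z_n^J$ that differs from $\varnothing$, or $\varnothing$ if there is none. For $W\in\mathcal W_j$,
$$\mathbb P(Z_n=W)=\sum_iz_ip_i(W)=u_j+y_j\mathbf 1\{W=Q_j\},\qquad u_j=\sum_iz_ih_j^{t_i}\le2h_j^{2\sigma}.$$

Next put
$$f^\circ=c_1g+\sum_{1\le j<k}h_j^\gamma\varphi_{Q_j}-\sum_{j\ge k}\sum_{W\in\mathcal W_j}u_jq_j\bar\varphi_W.$$
The subtracted function is supported in $Q_0$ and is at most $4h_k^\sigma/c_0\le c_1$. So $f^\circ\ge0$. By construction,
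$$f_\omega=f^\circ+\sum_{j\ge k}\sum_{W\in\mathcal W_j}\mathbb P(Z_n=W)\,q_j\bar\varphi_W.\tag{5.10}$$
In particular $\int f^\circ\ge3/4$, and $f^*=f^\circ/\int f^\circ$ is a uniformly bounded density.

Given the chains, draw the $X_n$ independently with densities $\kappa_{Z_n}$, where
$$\kappa_\varnothing=f^*,\qquad \kappa_W=q_j\bar\varphi_W+(1-q_j)f^*\quad(W\in\mathcal W_j).$$
By (5.10), each $X_n$ has density $f_\omega$. The label set and the densities $\kappa$ depend only on the first $k-1$ bits of $\omega$.

Let $P_\omega$ be the law obtained by running stage $k$ at the times $n_{k-1}<n\le n_k$, with different stages independent.

*Step 3: verification of H1 and H2.* A point lies in at most one cube of each $\mathcal W_j$. Hence, in every stage,
$$\mathbb E\,\kappa_{Z_n}(x)^2\le C+C\sum_{j\ge k}(u_j+y_j)4^{k-j}h_j^{-2\sigma}\le C+C\sum_{j\ge k}2^{k-j}\le C.$$
The density of $(X_n,X_{n'})$ is $\mathbb E[\kappa_{Z_n}(x)\kappa_{Z_{n'}}(x')]$, where each factor uses the $\kappa$ of its own stage. The Cauchy–Schwarz inequality gives H2.

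If the times $n$ and $n+\tau$ belong to different stages, the past up to $n$ and the future from $n+\tau$ are independent. Otherwise, replace each $Z_n^i$ by an independent copy and keep all later randomness. The new future has the same law as the old one and is independent of $X_1,\dots,X_n$. The two futures agree from time $n+\tau$ on, unless some chain is not redrawn during $(n,n+\tau]$ and one of its two starting labels differs from $\varnothing$. The dependence coefficient at these times is therefore at most
$$\sum_i2\pi_i(1-\eta_i)^\tau\le16\sum_i\eta_i^\rho e^{-\tau\eta_i}\le C\tau^{-\rho}.$$
For the last inequality, either there is a single term, or $\rho=1$ and the $\eta_i$ form a geometric progression with ratio $1/A$. This proves H1, with a constant independent of $k$ and $\omega$.

*Step 4: proof of (5.8).* Let $\omega'$ be $\omega$ with its $k$-th bit flipped, and consider a stage $k'\le k$. The label set and the densities $\kappa$ of that stage are the same for $\omega$ and $\omega'$. The corresponding laws $p_i$ and $p_i'$ differ only at the cubes $Q_j(\omega)$ and $Q_j(\omega')$ with $j\ge k$. At these cubes they differ by at most $2y_j/J_{k'}$, and both are at least $h_j^{t_i}$. Hence
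$$\chi_i^2:=\chi^2(p_i,p_i')\le\frac C{J_{k'}^2}\sum_{j\ge k}4^{j-k'}h_j^{e_i}\le\frac C{J_{k'}^2}4^{k-k'}h_k^{e_i}.$$

The observations of this stage are obtained by a common kernel from independent variables. These are the initial labels and, for each step of each chain, either the outcome "no redraw" or the newly drawn label. An initial label contributes a factor $1+\chi_i^2$ to $\mathcal H$, and a step contributes $1+\eta_i\chi_i^2$. By (5.9),
$$n_{k'}\eta_i\le1+c_2J_{k'}\log(k+1)\,h_{k'}^{-e_i}.$$
Consequently,
$$\log\mathcal H\big(P_\omega^{n_k},P_{\omega'}^{n_k}\big)\le\sum_{k'\le k}\sum_i(1+n_{k'}\eta_i)\chi_i^2\le C\sum_{k'\le k}4^{k-k'}\Big(h_k^{2\sigma}+c_2\log(k+1)A^{-2\sigma(k-k')}\Big).$$
Since $A^{2\sigma}\ge64$, this proves (5.8).

*Step 5: proof of (a).* Choose $c_2$ so small that (5.8) gives $\mathcal H\le Ck$. Given estimators $\xi_n$, let
$$F_k(\omega)=\{\operatorname{dist}(\xi_{n_k},Q_k(\omega))<h_{k-1}/10\}.$$
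Fix $k_1$. For $k\ge k_1$, put $G_k(\omega)=\bigcap_{j=k_1}^kF_j(\omega)$ and $\zeta_k=\int P_\omega(G_k(\omega))\,d\omega$, where $d\omega$ is the law of independent fair bits.

Let $k>k_1$, and let $\omega'$ be $\omega$ with its $k$-th bit flipped. Then $G_{k-1}(\omega')=G_{k-1}(\omega)$, while $F_k(\omega)$ and $F_k(\omega')$ are disjoint. By (5.7),
$$P_\omega(G_k(\omega))^2\le Ck\,P_{\omega'}(G_k(\omega))\le Ck\,P_{\omega'}\big(G_{k-1}(\omega')\setminus G_k(\omega')\big).$$
Flipping a bit preserves $d\omega$. Integration and Jensen's inequality give
$$\zeta_k^2\le Ck(\zeta_{k-1}-\zeta_k).$$
Thus $\sum_k\zeta_k^2/k<\infty$. As $\zeta_k$ is nonincreasing, $\zeta_k\to0$.

This holds for every $k_1$. So, for almost every $\omega$, the event $F_k(\omega)$ fails for infinitely many $k$, $P_\omega$-almost surely. For each such $k$,
$$|\xi_{n_k}-\theta_\omega|\ge h_{k-1}/10\ge c\,r_{n_k},$$
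which proves (a).

*Step 6: proof of (b).* Given $n$, let $k$ be the least positive integer with $n\le J_kh_k^{-D}$. Then $h_k\ge c(\lambda_n/n)^{1/D}$ for large $n$. Take $\omega$ and $\omega'$ differing only in the $k$-th bit. Use independent observations if $D=d+2\gamma$, and otherwise run stage $k$ at all times. By Steps 1–3, both sequences are strictly stationary members of $\mathcal P$.

The computation of Step 1, or that of Step 4 for the single stage $k'=k$, bounds $\mathcal H$ for the first $n$ observations by a constant $C_0$. The two modes are at least $h_k$ apart. Suppose that an estimator has error at least $h_k/2$ with probability at most $p$ under each law. Then (5.7) gives $(1-p)^2\le C_0p$, so $p\ge1/(C_0+2)$. This proves (b). □

## References

Abraham, C., Biau, G., Cadre, B., 2003. Simple estimation of the mode of a multivariate density. The Canadian Journal of Statistics 31, 23–34.

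Arias-Castro, E., Qiao, W., Zheng, L., 2022. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. Electronic Journal of Statistics 16. arXiv:2104.07870.

Ba, P., Feng, Z., Shi, J., Lyu, Y., 2026. Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications. arXiv:2610.36496.

Carbon, M., Garel, B., Tran, L.T., 1997. Frequency polygons for weakly dependent processes. Statistics & Probability Letters 33, 1–13.

Dedecker, J., Merlevède, F., 2007. Convergence rates in the law of large numbers for Banach-valued dependent variables. Teoriya Veroyatnostei i ee Primeneniya 52, 562–587.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. The Annals of Probability 10, 689–701.

Devroye, L., 1979. Recursive estimation of the mode of a multivariate density. The Canadian Journal of Statistics 7, 159–167.

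Donoho, D.L., Liu, R.C., 1991. Geometrizing rates of convergence, II. The Annals of Statistics 19, 633–667.

Doukhan, P., Massart, P., Rio, E., 1994. The functional central limit theorem for strongly mixing processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 30, 63–82.

Farrell, R.H., 1964. Asymptotic behavior of expected sample size in certain one sided tests. The Annals of Mathematical Statistics 35, 36–72.

Freedman, D.A., 1975. On tail probabilities for martingales. The Annals of Probability 3, 100–118.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.

Herrmann, E., Ziegler, K., 2004. Rates of consistency for nonparametric estimation of the mode in absence of smoothness assumptions. Statistics & Probability Letters 68, 359–368.

Lovas, A., Tukora, M., 2026. Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

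Mokkadem, A., Pelletier, M., 2003. The law of the iterated logarithm for the multivariate kernel mode estimator. ESAIM: Probability and Statistics 7, 1–21.

Nemirovsky, A.S., Yudin, D.B., 1983. Problem Complexity and Method Efficiency in Optimization. Wiley.

Parzen, E., 1962. On estimation of a probability density function and mode. The Annals of Mathematical Statistics 33, 1065–1076.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Scott, D.W., 1985. Frequency polygons: theory and application. Journal of the American Statistical Association 80, 348–354.

Wang, W., Wang, H., Wu, Y., 2025. Consistency of the frequency polygon estimators of density function and density mode under m-END samples. Communications in Statistics – Theory and Methods 54, 1271–1286.

Yang, X., 2015. Frequency polygon estimation of density function for dependent samples. Journal of the Korean Statistical Society 44, 530–537.

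Younso, A., 2023. Consistency of the frequency polygon estimators of density mode for strongly mixing processes. Communications in Statistics – Theory and Methods 52, 2182–2197.
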